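\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rule}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}

\title{Finite Dependence of the Feedback Process and Identification in Dynamic Panel Logit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed effects dynamic logit models in which discrete or continuous covariates respond to past outcomes through an unknown process that varies across individuals and periods. The feedback has finite dependence if two different outcome sequences always lead to the same later covariates. Among time-invariant restrictions on which histories the covariates can distinguish, finite dependence is necessary and sufficient for generic point identification with a fixed number of periods. The moment functions are explicit determinants and yield root-$N$ consistent estimators. When feedback lasts $L\ge2$ periods, the shortest panel that admits a moment function has between $L^2-L+3$ and $L^2+1$ periods. With continuous covariates, two-period feedback requires exactly five periods for generic identification.
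\end{abstract}

\noindent\textbf{JEL Codes:} C23, C25

\noindent\textbf{Keywords:} Dynamic Panel Logit, Fixed Effects, Sequential Exogeneity, Feedback, Finite Dependence, Moment Conditions.

\section{Introduction}

\noindent Choices made today often change the circumstances of later choices. Working raises future wages, replacing a machine resets its condition, and a purchase triggers promotions for several months. Covariates of this kind are predetermined rather than strictly exogenous. Persistence in a binary outcome can then come from state dependence, from permanent heterogeneity, or from feedback through the covariates, and a short panel has to separate the three.

This paper asks how little can be assumed about the feedback if the coefficients of a dynamic logit model are to be point-identified, and how many periods are then needed. We restrict only which outcome histories the covariates are able to tell apart. The size and form of the response are left free, as are its variation over time and its relation to the fixed effect.

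With strictly exogenous covariates the logit model is well understood. Conditioning on the number of successes removes the fixed effect in the static model (Rasch, 1960; Chamberlain, 1980), and Honor\'e and Kyriazidou (2000) extend this to a lagged outcome by matching covariates across periods. Functional differencing (Bonhomme, 2012) replaces sufficient statistics with moment conditions. Kitazawa (2022), Dano (2023), Honor\'e and Weidner (2025), and Dano, Honor\'e and Weidner (2026) give explicit conditions for dynamic logit models.

Feedback changes the picture. Bonhomme, Dano and Graham (2023) prove that the logit coefficient on a binary covariate with unrestricted feedback is not point-identified at regular points, however long the panel. Bonhomme, Dano and Graham (2025) characterize the moment conditions that are robust to unrestricted feedback, and the logit model has no informative ones.

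Positive results therefore rest on further assumptions. These include a special regressor (Honor\'e and Lewbel, 2002), a model for the conditional mean of the individual effect (Arellano and Carrasco, 2003), an exponential family for the covariate (Pigini and Bartolucci, 2022), and feedback that is the same for all individuals (Robins, 1986; Bonhomme et al., 2023).

The closest work is Shin (2025), who allows each individual her own time-invariant Markov kernel on a finite support. Conditioning on the sufficient statistics for that kernel removes all information about the slope. The information returns if the covariate depends on the previous outcome alone. Shin observes that the supplement to Honor\'e and Weidner (2025) extends their moment conditions to the same one-period feedback, attributes identification to this limited dependence, and leaves continuous covariates for future work. To our knowledge, no moment function has been available for heterogeneous feedback that lasts two or more periods and is otherwise unrestricted.

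Our first contribution is to determine how limited the dependence must be. It suffices that one pair of distinct outcome sequences always leads to the same later covariates. We call this finite dependence, borrowing the term for a related condition on state transitions in structural models (Arcidiacono and Miller, 2011). It covers feedback of any finite duration, renewal actions, and covariates that depend on accumulated past choices. From each of several blocks of periods we form an observable polynomial whose conditional mean has the exponentiated fixed effect as a root. The determinant of the coefficients then has mean zero, whatever the fixed effect and the feedback. Theorem~\ref{th:main} shows that these moments identify all coefficients globally, and give root-$N$ estimators, on an open and dense set of populations. Within our class of restrictions, unrestricted feedback is thus the only case in which generic identification fails at every panel length.

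Our second contribution concerns the length of the panel. For feedback that lasts $L$ periods, we translate the search for moment functions into a question about translation-invariant polynomials. This shows that no moment function exists with fewer than $L^2-L+3$ periods. Theorem~\ref{th:short} constructs one with $L^2+1$ periods when $L\ge2$. The two bounds are equal at $L=2$, and their ratio tends to one.

The results have two limits. Identification is generic and is not claimed for every population, and the exact minimum remains open for $L\ge3$. As for the tools, counterfactual covariates and inverse probability weights go back to Robins (1986). Reweighting logit probabilities by exponentiated indices also underlies Dano et al.\ (2026), and the determinant criterion for a common root is classical.

Section~\ref{sc:failure} sets out the model and the non-identification results. Section~\ref{sc:ident} constructs the moment functions and states the two theorems. Section~\ref{sc:concl} concludes, and the proofs are in the Appendix.

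\section{Failure of Point-identification}\label{sc:failure}

\subsection{Model}

We observe $(Y^{0:T},X^{1:T})$ for $N$ individuals and suppress the individual index. The outcome $Y_t$ is binary and $X_t\in\X\subset\R^p$. The initial period is not counted in $T$. For each history $y^{1:t-1}$, let $X_t(y^{1:t-1})$ be the value that the covariate would take after that history. An individual's \emph{type} is
\[
\xi=\Big(\alpha,\;Y_0,\;\big(X_t(y^{1:t-1})\big)_{t\le T,\;y^{1:t-1}\in\{0,1\}^{t-1}}\Big),\qquad \alpha\in\R,
\]
and the data are generated by
\begin{equation}\label{eq:model}
X_t=X_t(Y^{1:t-1}),\qquad Y_t=\one\{\rho Y_{t-1}+\beta'X_t+\alpha\ge\varepsilon_t\},\qquad t=1,\dots,T.
\end{equation}
The parameter is $\theta=(\rho,\beta')'$, with dimension $k=p+1$ and true value $\theta_0$.

\begin{assumption}[Sampling]\label{as:sample}
Individuals are independent and identically distributed. The type has distribution $H$. The errors $\varepsilon_1,\dots,\varepsilon_T$ are standard logistic, mutually independent, and independent of $\xi$.
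\end{assumption}

\begin{assumption}[Support and parameter space]\label{as:support}
The set $\X$ is compact and is not contained in an affine hyperplane. The parameter space $\Theta$ is a compact subset of $\R\times(\R^p\setminus\{0\})$, and $\theta_0$ is in its interior.
\end{assumption}

We exclude $\beta=0$ because the covariates then drop out of \eqref{eq:model}, and some of our moment functions vanish identically. The use of types involves no loss of generality. Any individual-specific and time-varying kernel for $X_t$ given the past can be written as a function of the past and an independent uniform variable. Recursive substitution then gives the counterfactual covariates.

Write $A=e^{\alpha}$ and $c_t=\exp(\rho Y_{t-1}+\beta'X_t)$. When $\theta$ and $\theta_0$ must be distinguished, $c_t^0$ denotes $c_t$ at $\theta_0$. With $c_t$ evaluated along the path $y$,
\begin{equation}\label{eq:lik}
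P_\theta(Y^{1:T}=y\mid\xi)=\prod_{t=1}^T\frac{(Ac_t)^{y_t}}{1+Ac_t}.
\end{equation}

A \emph{word} is a finite string of zeros and ones, and $|w|$ is the number of ones in $w$. A \emph{memory rule} $\Rule$ is a set of pairs of distinct words that have the same length and the same last letter. The condition on the last letter lets the covariate always respond to the latest outcome. Any pair can be made to satisfy it by appending a letter.

\begin{assumption}[Memory rule]\label{as:memory}
$H$ is concentrated on the \emph{admissible} types. These are the types with $X_t(huw)=X_t(hvw)$ whenever $(u,v)\in\Rule$ and $h,w$ are words, possibly empty, such that $huw$ has length $t-1$.
\end{assumption}

\begin{definition}
The feedback process has \textbf{finite dependence} if $\Rule\ne\emptyset$.
\end{definition}

Assumptions \ref{as:sample}--\ref{as:memory} are maintained throughout, and nothing else is assumed about $H$. We call $H$ a \emph{population}. The rule $\Rule=\emptyset$ is unrestricted feedback. The following rules have finite dependence.

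\begin{enumerate}
\item \emph{Feedback that lasts $L\ge1$ periods.} Under $\Rule_L=\{(0w,1w):w\in\{0,1\}^L\}$, the covariate is an arbitrary individual- and period-specific function of the last $L$ outcomes. The restricted feedback of Shin (2025) is a special case of $\Rule_1$.
\item \emph{Renewal.} Under $\{(01,11)\}$, the covariate does not depend on outcomes before the most recent one that equals $1$. This includes all Markov kernels $G_{it}(\cdot\mid x,y)$ that are free of $x$ when $y=1$, as after an engine replacement in Rust (1987).
\item \emph{Accumulated experience.} Under $\{(010,100),(011,101)\}$, the covariate depends on past outcomes through their sum and their latest value.
\end{enumerate}
A \emph{one-lag type} is one whose $X_t$ depends on the history only through $y_{t-1}$. Such types are admissible under every rule.

The identified set consists of the $\theta\in\Theta$ that, with some population, generate the same distribution of the data as $(\theta_0,H)$. A \emph{moment function} at $\theta$ is a function $m$ of the data with $E_\theta[m\mid\xi]=0$ for every admissible $\xi$.

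\subsection{Failure of Point-identification in Short Panels}

Consider the rule $\Rule_L$. Introduce indeterminates $a=(a_1,\dots,a_T)$ and $s=(s_1,\dots,s_T)$. A polynomial is \emph{multilinear} if it has degree at most one in each of them. For multilinear $F(a,s)$, let $F_y(s)$ be the coefficient of $a^y=\prod_t a_t^{y_t}$, and define the statistic
\begin{equation}\label{eq:mF}
m_F(\theta)=\Big(\prod_{t=1}^Tc_t^{\,1-Y_t}\Big)\,F_{Y^{1:T}}\big(-1/c_1,\dots,-1/c_T\big).
\end{equation}
Let $J_T$ be the ideal generated by the monomials
\[
M_t=a_t\prod_{\tau=t+1}^{\min(t+L,T)}s_\tau,\qquad t=1,\dots,T.
\]
The monomial $M_t$ joins the outcome of period $t$ to the covariates that it can affect. A polynomial belongs to $J_T$ exactly when each of its monomials is divisible by some $M_t$. We write $F(a+z,s+z)$ for the result of adding the scalar $z$ to every indeterminate. We call $F$ \emph{translation-invariant} if this leaves it unchanged.

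\begin{lemma}\label{lm:poly}
Let $\Rule=\Rule_L$ and $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] $m_F(\theta)$ is a moment function at $\theta$ if and only if $F(a+z,s+z)\in J_T$ for every real $z$.
\item[(b)] A nonzero moment function at $\theta$ exists if and only if $J_T$ contains a nonzero translation-invariant multilinear polynomial.
\end{enumerate}
\end{lemma}

Part (b) covers all moment functions, including those not of the form \eqref{eq:mF}. Existence therefore depends on $L$ and $T$ alone.

\begin{lemma}\label{lm:order}
If $J_T$ contains a nonzero translation-invariant multilinear polynomial, then $T\ge L^2-L+3$.
\end{lemma}

\begin{proposition}\label{pp:fail}
Suppose that $\Rule=\Rule_L$ and $T<L^2-L+3$, or that $\Rule=\emptyset$ and $T$ is arbitrary.
\begin{enumerate}
\item[(a)] The only moment function at $\theta_0$ is zero.
\item[(b)] Let $\X_0\subseteq\X$ be finite and not contained in an affine hyperplane. If the support of $H$ is the set of all admissible types with covariates in $\X_0$, then the identified set contains a neighborhood of $\theta_0$. As $\X_0$ varies, these populations form a dense set in the weak topology.
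\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{ap:proofs}. When $\X$ is finite, part (b) applies to every population with full support. The case $\Rule=\emptyset$ is a version of the result of Bonhomme et al.\ (2023). The quadratic bound is the new part.

\section{Identification under Finite Dependence}\label{sc:ident}

\subsection{Moment Functions}

Take any $(u,v)\in\Rule$. Let $n$ be the common length of the words, and label them so that $d=|v|-|u|\ge0$. Their last letters agree, so $d\le n-1$. Put
\[
D=n-1+d,\qquad T=nD+2.
\]
In a longer panel we use the first $nD+2$ periods.

Split periods $1,\dots,nD$ into consecutive blocks $B_1,\dots,B_D$ of length $n$. Let $B_j^-$ be $B_j$ without its first period, and let $Y^{B_j}$ be the word observed in block $j$. Define polynomials in $z$ by
\begin{align*}
R_j(z)&=\big(z^d\,\one\{Y^{B_j}=u\}-\one\{Y^{B_j}=v\}\big)\prod_{t\in B_j}c_t^{-Y_t}\prod_{t\in B_j^-}(1+zc_t),\qquad j\le D,\\
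R_{D+1}(z)&=Y_T-zc_T(1-Y_T).
\end{align*}
For $D+1$ polynomials of degree at most $D$, let $\det(\cdot)$ be the determinant of the matrix whose rows are their coefficients on $1,z,\dots,z^D$. Our moment function is
\begin{equation}\label{eq:det}
m(\theta)=\det(R_1,\dots,R_{D+1}).
\end{equation}

\begin{proposition}\label{pp:valid}
Let $q$ be any function of $Y_0$, of $(X_{T-1},Y_{T-1},X_T)$, and of the covariates in the first periods of the blocks. Then $q\,m(\theta)$ is a moment function at $\theta$.
\end{proposition}

The proof is in Appendix~\ref{ap:proofs}, and the idea is short. At $z=A$, the factors in $R_j$ cancel the logit probabilities of the two words, including the denominators that feedback makes different. The mean of each row therefore has the root $A$. Finite dependence makes the rows independent given the type, once every block equals $u$ or $v$. The mean of the determinant is then the determinant of the means, which is zero.

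As an example, take the renewal rule, with $u=01$, $v=11$ and $T=6$. The first and last rows are
\[
\begin{array}{l|ccc}
&1&z&z^2\\\hline\hline
(Y_1,Y_2)=(0,1)&0&1/c_2&1\\
(Y_1,Y_2)=(1,1)&-1/(c_1c_2)&-1/c_1&0\\\hline
Y_6=1&1&0&0\\
Y_6=0&0&-c_6&0
\end{array}
\]
The first row is zero if $Y_2=0$, and the second row repeats the first with periods $3$ and $4$.

\begin{remark}
Without feedback or state dependence, one may use the two rows $Y_t-zc_t(1-Y_t)$, $t=1,2$. Their determinant is $(1-Y_1)Y_2c_1-Y_1(1-Y_2)c_2$, the moment function behind the conditional logit of Rasch (1960).
\end{remark}

\subsection{Point-identification and Estimation}

Let $\phi(\theta)$ be a vector of moment functions at $\theta$, and put $g(\theta;H)=E_{\theta_0,H}[\phi(\theta)]$. Call $H$ \emph{regular} if $g(\theta;H)\ne0$ for all $\theta\in\Theta\setminus\{\theta_0\}$ and $\partial g(\theta_0;H)/\partial\theta'$ has rank $k$.

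At a regular population $\theta_0$ is point-identified, because every $\theta$ in the identified set satisfies $g(\theta;H)=0$. The functions $\phi$ used below are smooth in $\theta$, and they and their derivatives are bounded on $\Theta$. With a compact parameter space, a unique interior zero and a Jacobian of full rank, GMM with a fixed positive definite weight matrix is consistent and $\sqrt N$-asymptotically normal (Newey and McFadden, 1994, Theorems 2.6 and 3.4).

\begin{definition}
The vector $\phi$ \textbf{generically identifies} $\theta_0$ if both of the following hold.
\begin{enumerate}
\item[(i)] The regular populations form an open and dense set in the weak topology.
\item[(ii)] There are admissible types $\xi_1,\dots,\xi_M$ such that, for every population $H$, the population proportional to $H+\sum_iw_i\delta_{\xi_i}$ is regular for Lebesgue-almost every $w\in(0,\infty)^M$.
\end{enumerate}
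\end{definition}

\begin{theorem}\label{th:main}
Suppose that $(u,v)\in\Rule$. With $T=nD+2$ periods,
\[
\phi(\theta)=\big[(1,Y_0,X_1')'\otimes(1,Y_{T-1},X_T')'\big]\,m(\theta)
\]
generically identifies $\theta_0$.
\end{theorem}

The proof is in Appendix~\ref{ap:proofs}. Theorem~\ref{th:main} applies to discrete, continuous and mixed covariates. A dense set meets every nonempty open set, so Proposition~\ref{pp:fail} supplies the converse.

\begin{corollary}\label{cr:iff}
Let $\Rule$ be a memory rule. There is a finite $T$ at which $\theta_0$ is point-identified on an open and dense set of populations if and only if the feedback process has finite dependence.
\end{corollary}

\begin{remark}
Regularity is a rank condition on the distribution of the data, and it can fail. Suppose that $D\ge3$, that all types are one-lag types, and that the pairs $(X_t(0),X_t(1))$, $t\ge2$, are i.i.d.\ given $(\alpha,Y_0,X_1)$. Blocks 2 and 3 are then exchangeable, and the vector in Theorem~\ref{th:main} has mean zero at every $\theta$. Proposition~\ref{pp:valid} permits further instruments that distinguish the blocks, and the moment conditions are valid whether or not $H$ is regular.
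\end{remark}

\begin{remark}
Corollary~\ref{cr:iff} concerns memory rules. Restrictions on the distribution of the covariates, such as feedback that is common to all individuals, can give identification without finite dependence.
\end{remark}

\subsection{Minimum Number of Periods}

Under $\Rule_L$, Theorem~\ref{th:main} applies with $n=D=L+1$ and uses $(L+1)^2+2$ periods. Lemma~\ref{lm:poly} leads to a shorter construction. Let $L\ge2$ and $T=L^2+1$. Write $M_t(z)=M_t(a-z,s-z)$ and $t_j=1+(j-1)(L+1)$, and define
\[
Q_j(z)=M_{t_j}(z)-M_{t_j+1}(z)\quad(1\le j\le L-1),\qquad Q_L(z)=M_{T-1}(z),\qquad Q_{L+1}(z)=M_T(z).
\]
The leading terms in each difference cancel, so all $L+1$ polynomials have degree at most $L$ in $z$. Let $F^*=\det(Q_1,\dots,Q_{L+1})$.

\begin{theorem}\label{th:short}
Let $\Rule=\Rule_L$ with $L\ge2$, and let $T=L^2+1$. Then $m_{F^*}(\theta)$ is a nonzero moment function at each $\theta\in\Theta$. If $\X$ has nonempty interior, then $(1,X_1',\|X_1\|^2)'\,m_{F^*}(\theta)$ generically identifies $\theta_0$.
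\end{theorem}

The proof is in Appendix~\ref{ap:proofs}. Let $T^*(L)$ be the smallest $T$ at which $\theta_0$ is point-identified on an open and dense set of populations. For continuous covariates, Proposition~\ref{pp:fail} and Theorem~\ref{th:short} give
\[
L^2-L+3\;\le\;T^*(L)\;\le\;L^2+1\qquad(L\ge2),
\]
and in particular $T^*(2)=5$. For every $\X$, Proposition~\ref{pp:fail} and Theorem~\ref{th:main} give $T^*(L)/L^2\to1$.

For $L=2$ the coefficients $F^*_y$ are, up to a common sign,
\[
\begin{array}{cl|cl}
y&F^*_y&y&F^*_y\\\hline\hline
10000&s_2s_3&01000&-s_3s_4\\
10010&-s_5&01010&s_5\\
10001&s_5-s_2-s_3&01001&s_3+s_4-s_5\\
10011&1&01011&-1\\
00010&(s_4-s_2)s_5&00011&s_2-s_4\\
00001&(s_2-s_4)(s_5-s_3)&&
\end{array}
\]
and zero on all other paths. To obtain the moment function, set $s_t=-1/c_t$ and multiply by $\prod_tc_t^{1-Y_t}$.

\begin{remark}
For $L=1$ the lower bound is three periods, the length used by Honor\'e and Weidner (2025). In the logit model with $L$ lagged outcomes and strictly exogenous covariates, moment functions exist with $L+2$ periods after the initial conditions (Dano, 2023; Honor\'e and Weidner, 2025). There the index is known along unrealized paths. Not knowing it raises the required length from linear to quadratic in $L$.
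\end{remark}

\subsection{Extension}

The proof of Proposition~\ref{pp:valid}, and the sufficiency part of Lemma~\ref{lm:poly}(a), do not use the linearity of the index. The moment functions remain valid when $c_t$ is any known positive function of $(\theta,t,X_t,Y_{t-1})$, which allows time effects and interactions. Further lagged outcomes can be included in $X_t$ when the memory rule covers them. We prove generic identification only for the model \eqref{eq:model}.

\section{Conclusion}\label{sc:concl}

Heterogeneous and time-varying feedback is compatible with fixed-$T$ identification of the dynamic logit model as soon as the covariates treat two outcome sequences alike. The resulting moment functions are explicit, apply to continuous covariates, and require no estimate of the feedback process. The price is a panel whose length grows with the square of the duration of the feedback. The exact minimum for $L\ge3$, a description of the populations at which identification fails, and the efficient choice of moments remain open.

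\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arcidiacono, P., and R. A. Miller (2011). Conditional choice probability estimation of dynamic discrete choice models with unobserved heterogeneity. \emph{Econometrica} 79, 1823--1867.

Arellano, M., and R. Carrasco (2003). Binary choice panel data models with predetermined variables. \emph{Journal of Econometrics} 115, 125--157.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S., K. Dano, and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. \emph{SERIEs} 14. arXiv:2301.05733.

Bonhomme, S., K. Dano, and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies} 47, 225--238.

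Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Dano, K., B. E. Honor\'e, and M. Weidner (2026). Dynamic panel multinomial logit models. arXiv:2610.17104.

Honor\'e, B. E., and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68, 839--874.

Honor\'e, B. E., and A. Lewbel (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. \emph{Econometrica} 70, 2053--2063.

Honor\'e, B. E., and M. Weidner (2025). Moment conditions for dynamic panel logit models with fixed effects. \emph{Review of Economic Studies} 92, 3112--3137.

Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. \emph{Journal of Econometrics} 229, 350--362.

Newey, W. K., and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.

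Pigini, C., and F. Bartolucci (2022). Conditional inference for binary panel data models with predetermined covariates. \emph{Econometrics and Statistics} 23, 83--104.

Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

Rust, J. (1987). Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. \emph{Econometrica} 55, 999--1033.

Shin, S. (2025). Sufficient statistics for Markovian feedback process and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816.
\endgroup

\appendix
\section*{Appendix}

\section{A Criterion for Generic Identification}\label{ap:generic}

Let $\phi(\theta)$ be the vector in Theorem~\ref{th:main} or \ref{th:short}, and put $g(\theta;\xi)=E_{\theta_0}[\phi(\theta)\mid\xi]$. For real $r$ and a unit vector $\omega\in\R^k$, define
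\[
\bar g(r,\omega;\xi)=\int_0^1\frac{\partial g}{\partial\theta'}(\theta_0+\tau r\omega;\xi)\,\omega\,d\tau,\qquad \bar g(r,\omega;H)=\int\bar g(r,\omega;\xi)\,dH(\xi).
\]
Since $g(\theta_0;\xi)=0$, the function $\bar g$ equals $g(\theta_0+r\omega;\xi)/r$ for $r\ne0$, and it equals the directional derivative for $r=0$. Hence $H$ is regular exactly when $\bar g(\cdot\,;H)$ has no zero on the compact set
\[
K=\{(r,\omega):r\ge0,\ \|\omega\|=1,\ \theta_0+r\omega\in\Theta\}.
\]
The following is a standard transversality argument.

\begin{lemma}\label{lm:generic}
Suppose that at every point of $K$ the vectors $\bar g(r,\omega;\xi)$, with $\xi$ admissible, span a space of dimension at least $k+1$. Then $\phi$ generically identifies $\theta_0$.
\end{lemma}

\begin{proof}
The function $\bar g$ is smooth in $(r,\omega)$. Because $\X$ is compact, $\bar g$ is bounded and continuous in $\xi$, and it is Lipschitz on $K$ uniformly in $\xi$. Weak convergence of populations therefore implies uniform convergence of $\bar g(\cdot\,;H)$ on $K$. So the regular set is open.

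Linear independence persists near each point of $K$. By compactness there are types $\xi_1,\dots,\xi_M$ such that the matrix with columns $\bar g(r,\omega;\xi_i)$ has rank at least $k+1$ throughout $K$. Cover $K$ by finitely many open subsets of the $k$-dimensional manifold $\R\times\{\|\omega\|=1\}$, on each of which a fixed minor of order $k+1$ is nonzero. On such a set, the equation
\[
\bar g(r,\omega;H)+\sum_iw_i\,\bar g(r,\omega;\xi_i)=0
\]
determines $k+1$ coordinates of $w$ as smooth functions of $(r,\omega)$ and the other $M-k-1$ coordinates. The weights for which there is a zero on $K$ thus lie in finitely many smooth images of manifolds of dimension $M-1$, which have measure zero. This proves (ii), and letting $w\to0$ proves density.
\end{proof}

\section{Proofs of Lemmas, Propositions and Theorems}\label{ap:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:poly}}]
(a) Fix $Y_0$ and $\alpha$. Expand
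\[
F=\sum_{S\subseteq\{1,\dots,T\}}G_S(a)\prod_{t\in S}(s_t-A),
\]
and let $G_{S,y}$ be the coefficient of $a^y$ in $G_S$. Put $\nu_t=c_t/(1+Ac_t)$, so that $(-1/c_t-A)\nu_t=-1$. By \eqref{eq:lik} and \eqref{eq:mF},
\begin{equation}\label{eq:expand}
E_\theta[m_F\mid\xi]=\sum_S(-1)^{|S|}\sum_yA^{|y|}G_{S,y}\prod_{t\notin S}\nu_t(y).
\end{equation}
Under $\Rule_L$, the value $\nu_t(y)$ depends only on the outcomes in periods $t-L,\dots,t-1$. Regard its values at the different such histories as separate variables. The right side of \eqref{eq:expand} is multilinear in these variables. Since $\beta\ne0$, each can be given two distinct values, independently of the others, by choosing the corresponding counterfactual covariate. So \eqref{eq:expand} vanishes for all types with this $(Y_0,\alpha)$ if and only if all its coefficients vanish.

Let $W(S)$ be the set of periods $t\ge1$ for which some $\tau\notin S$ satisfies $t<\tau\le\min(t+L,T)$. The monomials in \eqref{eq:expand} correspond one to one to the pairs $(S,(y_t)_{t\in W(S)})$. Hence the coefficients vanish if and only if each $G_S$ becomes zero on setting $a_t=A$ for all $t\notin W(S)$.

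Now $t\notin W(S)$ means that $S$ contains the index of every $s$-variable in $M_t$. The condition therefore says that every monomial of $F(a+A,s+A)$ is divisible by some $M_t$, that is, $F(a+A,s+A)\in J_T$. As $J_T$ is a linear space and the expression is polynomial in $A$, this holds for all $A>0$ if and only if it holds for all real values.

(b) If $F\in J_T$ is nonzero, multilinear and translation-invariant, then $m_F$ is a moment function by (a). It is nonzero because each $c_t$ can take two values along every outcome path.

Conversely, let $m$ be a moment function that is nonzero at some data point with initial outcome $y_0$ and covariates $x_1,\dots,x_T$. Choose $\tilde x_t\in\X$ with $\beta'\tilde x_t\ne\beta'x_t$. Restrict attention to types with $Y_0=y_0$ whose period-$t$ covariates lie in $\{x_t,\tilde x_t\}$. For each $y$, any function on $\prod_t\{x_t,\tilde x_t\}$ is a multilinear function of $(-1/c_1,\dots,-1/c_T)$. Thus $m$ agrees on these paths with $m_F$ for some nonzero multilinear $F$.

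The argument in (a) used only two covariate values per period, so $F(a+z,s+z)\in J_T$ for all $z$. Its leading coefficient as a polynomial in $z$ is nonzero, multilinear, translation-invariant, and in $J_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:order}}]
For a nonzero multilinear $f$, let $\ord f$ be the degree in $z$ of $f(a+z,s+z)$. Suppose that $f$ lies in an ideal generated by monomials, and let $x$ be one of the indeterminates. We use two operations.
\begin{itemize}
\item If $x$ divides $f$, then $\ord(f/x)=\ord f-1$. The quotient lies in the ideal obtained by replacing $x$ with $1$ in the generators.
\item If $x$ does not divide $f$, then $f|_{x=0}$ is nonzero and lies in the ideal of the generators that do not contain $x$. Also $\ord(f|_{x=0})\le\ord f+1$. Indeed, the translate of $f|_{x=0}$ is obtained from $f(a+z,s+z)$, which is linear in $x$, by substituting $x=-z$.
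\end{itemize}

\emph{Step 1.} For $b\ge1$ and $0\le h\le L-1$, let $I(b,h)$ be generated by $a_ts_{t+1}\cdots s_{t+L}$, $t=1,\dots,b$, after $s_2,\dots,s_{h+1}$ are replaced with $1$. Put $\lambda(b)=\lceil(b-1)/L\rceil$. We claim that every nonzero multilinear $f\in I(b,h)$, which may also involve other indeterminates, satisfies
\begin{equation}\label{eq:claim}
\ord f\ge L+1-\max\{h,\lambda(b)\}.
\end{equation}
We use induction on $b$ and distinguish two cases.

First suppose that some $s_j$ with $h+2\le j\le L+1$ does not divide $f$. Take the largest such $j$, and put $h'=L+1-j$. Divide $f$ by $s_{j+1}\cdots s_{L+1}$ and set $s_j=0$. This removes generators $1,\dots,j-1$ and leaves a nonzero polynomial, so $b\ge j\ge2$. After relabeling, the result lies in $I(b',h')$ with $b'=b-j+1$. By induction,
\[
\ord f\ge h'-1+L+1-\max\{h',\lambda(b')\}=L-\max\{0,\lambda(b')-h'\}.
\]
If $h'=0$, then $b'=b-L$ and $\lambda(b')=\lambda(b)-1$. If $h'\ge1$, then $\lambda(b')-h'\le\lambda(b)-1$. Since $\lambda(b)\ge1$, both possibilities give $\ord f\ge L+1-\lambda(b)$.

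Otherwise the $L-h$ indeterminates $s_{h+2},\dots,s_{L+1}$ all divide $f$. If $a_1$ also divides $f$, then $\ord f\ge L+1-h$. If it does not, divide by those indeterminates and set $a_1=0$. Then $b\ge2$, and after relabeling the result lies in $I(b-1,L-1)$. By induction,
\[
\ord f\ge(L-h)-1+L+1-\max\{L-1,\lambda(b-1)\}=\min\{L+1-h,\;2L-h-\lambda(b-1)\}.
\]
Since $h\le L-1$, this implies \eqref{eq:claim}. For $b=1$ only the case in which $a_1,s_{h+2},\dots,s_{L+1}$ all divide $f$ can occur, which starts the induction.

\emph{Step 2.} Let $T$ be the smallest length for which $J_T$ contains a nonzero multilinear $f$ with $\ord f=0$. No indeterminate divides $f$. So $f_1=f|_{a_T=0}$ is nonzero, satisfies $\ord f_1\le1$, and lies in the ideal generated by $M_1,\dots,M_{T-1}$. In particular $T\ge2$.

If $s_T$ divided $f_1$, the quotient would lie in $J_{T-1}$ and have order zero, contrary to the choice of $T$. Hence $f_2=f_1|_{s_T=0}$ is nonzero and $\ord f_2\le2$. It lies in $I(b,0)$ with $b=T-L-1$, so $b\ge1$.

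For $L=1$ this gives $T\ge3$. For $L\ge2$, inequality \eqref{eq:claim} gives $\lambda(b)\ge L-1$. Thus $b\ge(L-2)L+2$ and $T\ge L^2-L+3$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pp:fail}}]
In a panel of length $T$, the rules $\emptyset$ and $\Rule_T$ admit the same types, and $T<T^2-T+3$. Part (a) therefore follows from Lemmas~\ref{lm:poly} and \ref{lm:order}.

For (b), let $P_\theta(\xi)$ be the vector of probabilities on the finite set $\{0,1\}^{T+1}\times\X_0^T$, and let $P=\int P_{\theta_0}(\xi)\,dH(\xi)$. Part (a), applied to $\X_0$, shows that the vectors $P_{\theta_0}(\xi)$ span the whole space. Let $C$ be the convex cone that they generate.

The vector $P$ is interior to $C$. Otherwise some $m\ne0$ would satisfy $m'P\le0$ and $m'P_{\theta_0}(\xi)\ge0$ for all $\xi$. Full support and continuity would then force $m'P_{\theta_0}(\xi)=0$ for all $\xi$, contradicting (a).

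Choose types whose vectors form a basis. Subtracting a small multiple of their sum from $P$ leaves a point of $C$. Hence $P=\sum_iw_iP_{\theta_0}(\xi_i)$ for finitely many types, with nonnegative weights that are strictly positive on the basis. For $\theta$ near $\theta_0$, hold the other weights fixed and solve $P=\sum_iw_iP_\theta(\xi_i)$ for the basis weights. These remain positive by continuity. All the weights sum to one, because $P$ and each $P_\theta(\xi_i)$ are probability vectors. So $\theta$ is in the identified set.

To approximate any population, round every counterfactual covariate to a fine finite net $\X_0$ that contains $p+1$ affinely independent points. Using one rounding map for all covariates preserves admissibility. Then mix in a small component with full support.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pp:valid}}]
Fix an admissible type and a value $y$ of $Y_{T-1}$. The determinant vanishes unless every block equals $u$ or $v$, so consider only such paths. By Assumption~\ref{as:memory} and the common last letter, replacing $u$ with $v$ in block $j$ changes $(Y_{t-1},X_t)$ only for $t\in B_j^-$. Consequently the regressors in a block depend only on the word in that block, and $q$ is the same on all the paths considered. The probability \eqref{eq:lik} is a product of one factor for each block and one for each of the last two periods.

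The determinant is linear in each row, so
\begin{equation}\label{eq:meandet}
E_{\theta_0}\big[q\,m(\theta)\one\{Y_{T-1}=y\}\mid\xi\big]=q\,\pi(y)\,\det(\mu_1,\dots,\mu_{D+1}).
\end{equation}
Here $\pi(y)>0$ is the factor for period $T-1$, and
\[
\mu_j(z)=z^d\Phi_j^u(z)-\Phi_j^v(z)\quad(j\le D),\qquad \mu_{D+1}(z)=\frac{Ac_T^0-zc_T}{1+Ac_T^0},
\]
where
\[
\Phi_j^w(z)=\prod_{t\in B_j}\frac{(Ac_t^0/c_t)^{Y_t}}{1+Ac_t^0}\prod_{t\in B_j^-}(1+zc_t)
\]
is evaluated with $Y^{B_j}=w$.

Let $\theta=\theta_0$, and let $t$ be the first period of block $j$. Then $\Phi_j^w(A)=A^{|w|}/(1+Ac_t^0)$, and $c_t^0$ does not depend on $w$. Since $d+|u|=|v|$, we get $\mu_j(A)=0$. Also $\mu_{D+1}(A)=0$. The coefficient matrix annihilates $(1,A,\dots,A^D)'$, so \eqref{eq:meandet} is zero. The same argument applies with any $\theta$ as the true value.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
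We verify the condition of Lemma~\ref{lm:generic} with one-lag types. Fix $(r,\omega)\in K$, put $\theta=\theta_0+r\omega$, and fix any initial condition $(y_0,x_1)$. We use the notation of \eqref{eq:meandet}.

\emph{Step 1: some type with this initial condition has $\det(\mu_1,\dots,\mu_D,1)\ne0$ at $\theta$.}

There are $x,\tilde x\in\X$ with $\beta'x\ne\beta'\tilde x$ and $\beta_0'x\ne\beta_0'\tilde x$. To see this, take two points separated by $\beta$. If $\beta_0$ does not separate them, take a third point with a different value of $\beta_0'x$. It is separated by $\beta$ from at least one of the first two.

Choose a position $l\in\{2,\dots,n\}$ with $u_{l-1}\ne v_{l-1}$. In a one-lag type, the covariates at position $l$ of a block can be chosen separately for the two words. For $w\in\{u,v\}$, position $l$ contributes to $\Phi_j^w$ the factor
\[
\frac{(Ac^0/c)^{w_l}(1+zc)}{1+Ac^0},
\]
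where $c$ and $c^0$ are evaluated at the lag $w_{l-1}$. Let $\psi^w(z)$ be the difference between its values at $x$ and at $\tilde x$. If $w_l=1$, the coefficient of $z$ in $\psi^w$ is the difference in $Ac^0/(1+Ac^0)$, which is nonzero. If $w_l=0$, it is the difference in $c/(1+Ac^0)$, which is nonzero for small $A$. Fix $A$ so small that $\psi^u$ and $\psi^v$ both have degree exactly one.

Let $\Lambda_j$ be the span of the polynomials $\mu_j$ obtained by varying the covariates in $B_j^-$. Changing the covariate at position $l$ for the word $v$ alone shows that $\Lambda_j$ contains $\psi^v$ times the product of the other $n-2$ linear factors of $\Phi_j^v$. Each of those factors takes two linearly independent values as its covariate moves between $x$ and $\tilde x$. Their products therefore span all polynomials of degree at most $n-2$. The same reasoning applies to $u$, so
\[
z^i\psi^v\in\Lambda_j,\qquad z^{d+i}\psi^u\in\Lambda_j,\qquad i=0,\dots,n-2.
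\]
Working upward in degree, the first family shows that $\Lambda_j+\operatorname{span}\{1\}$ contains $z,\dots,z^{n-1}$. In particular it contains $z^d$. The second family then shows that it contains $z^{d+1},\dots,z^D$.

So $\Lambda_j+\operatorname{span}\{1\}$ is the space of all polynomials of degree at most $D$. We can therefore choose the covariates block by block so that $\mu_j\notin\operatorname{span}\{1,\mu_1,\dots,\mu_{j-1}\}$. This proves Step 1.

\emph{Step 2: some type with this initial condition has $\bar g(r,\omega;\xi)\ne0$.}

Keep $A$ and the covariates from Step 1, and let $X_T=x_T$ after every history. Put $C_0=\det(\mu_1,\dots,\mu_D,1)$ and $C_1=\det(\mu_1,\dots,\mu_D,z)$. These depend on $\theta$ but not on $(y,x_T)$. By \eqref{eq:meandet}, $E_{\theta_0}[m(\theta)\one\{Y_{T-1}=y\}\mid\xi]$ equals a positive factor that is free of $\theta$, multiplied by
\[
\Delta=AC_0-C_1\exp\{r\,\omega'(y,x_T')'\}.
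\]
By Assumption~\ref{as:support}, $\omega'(y,x_T')'$ is not constant on $\{0,1\}\times\X$. If $r>0$, then $C_0\ne0$ implies that $\Delta\ne0$ for some $(y,x_T)$. If $r=0$, then $\Delta=0$, so $C_1=AC_0\ne0$. The derivative of $\Delta$ in $r$ is then a constant minus $C_1\,\omega'(y,x_T')'$, which is nonzero for some $(y,x_T)$. The instruments $1$ and $Y_{T-1}$ span both indicators $\one\{Y_{T-1}=y\}$, so Step 2 follows.

\emph{Step 3.} The vector found in Step 2 has the form $(1,y_0,x_1')'\otimes\gamma$ with $\gamma\ne0$. The set $\{0,1\}\times\X$ contains $k+1$ affinely independent initial conditions. The corresponding $k+1$ vectors are linearly independent, and Lemma~\ref{lm:generic} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:short}}]
For $j\le L-1$ and $t=t_j$,
\[
Q_j(z)=\big[(a_t-z)(s_{t+1}-z)-(a_{t+1}-z)(s_{t+L+1}-z)\big]\prod_{l=2}^L(s_{t+l}-z),
\]
and the largest index that occurs in these rows is $T-1$. Also $Q_L=(a_{T-1}-z)(s_T-z)$ and $Q_{L+1}=a_T-z$. Different rows involve different indeterminates, so $F^*$ is multilinear.

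For any real $z$, a column operation replaces the column of constant coefficients with $(Q_j(z))_j$. Expanding along that column shows that $F^*$ lies in the ideal generated by the $M_t(z)$. By Lemma~\ref{lm:poly}(a), $m_{F^*}$ is a moment function. Multiplying it by a function of $X_1$, which is part of the type, preserves this property.

\emph{Step 1: two coefficients of $F^*$.} Write $F^*=\sum_{y,S}f(y,S)\,a^y\prod_{t\in S}s_t$. The coefficient of $\prod_{t\in S}s_t$ is the determinant of the corresponding coefficients of the rows. We choose $S$ as follows, always with $1\notin S$.

For $2\le j\le L-1$, include $t_j+1$, exclude $t_j+L+1$, and exclude exactly $j$ of the $L-1$ indices between them. Row $j$ becomes $\pm z^j(a_{t_j}-z)$. Exclude $T$, so that row $L$ becomes $-z(a_{T-1}-z)$. These rows have the degrees $2,\dots,L$, each once, with leading coefficients $\pm1$.

For row 1, include $3,\dots,L+1$ and exclude $L+2$. If $2$ is included, row 1 becomes $a_1-z$, and we call the resulting set $S_1$. If $2$ is excluded, row 1 becomes $-z(a_1-a_2)$, and we call the set $S_2$. In both cases the matrix is block triangular, so
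\begin{equation}\label{eq:coef}
\sum_yf(y,S_1)a^y=\pm(a_T-a_1),\qquad\sum_yf(y,S_2)a^y=\pm a_T(a_1-a_2).
\end{equation}
In particular $F^*\ne0$, and so $m_{F^*}\ne0$.

\emph{Step 2: reduction.} Fix $(r,\omega)\in K$, and write $\omega=(\omega_\rho,\omega_\beta')'$ and $\theta=\theta_0+r\omega$. For a one-lag type with $Y_0=0$, put
\[
\gamma(\theta)=E_{\theta_0}[m_{F^*}(\theta)\mid\xi]=\sum_{y,S}f(y,S)(-1)^{|S|}A^{|y|}\prod_{t=1}^T\frac{(c_t^0/c_t)^{y_t}}{1+Ac_t^0}\prod_{t\notin S}c_t .
\]
Let $\bar\gamma$ be $\gamma(\theta)/r$ if $r>0$, and the derivative in the direction $\omega$ if $r=0$. This is a real-analytic function of $\alpha$ and of the counterfactual covariates, which we now let range over all of $\R^p$.

It suffices to show that $\bar\gamma$ is not identically zero. For then it is not identically zero on any open set. So a dense set of points $x_1$ in the interior of $\X$ are initial covariates of admissible types with $\bar\gamma\ne0$. The $k+1$ functions $(1,x_1',\|x_1\|^2)$ are linearly independent on any open set. Hence $k+1$ of these types give linearly independent vectors $\bar g$, and Lemma~\ref{lm:generic} applies.

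\emph{Step 3: the case $\omega_\beta\ne0$.} Let $X_t=x_t$ after every history, and expand $\gamma$ around $A=0$. Let $e_t$ be the path whose only one is in period $t$. Since $F^*\in J_T$, every monomial contains some $a_t$. For the same reason, $f(e_t,S)\ne0$ requires $t+1\in S$ when $t<T$, so $\rho$ does not enter the first-order term. The coefficient of $A$ is
\begin{equation}\label{eq:firstorder}
\sum_{t=1}^Te^{(\beta_0-\beta)'x_t}\,\Gamma_t(\beta),\qquad\Gamma_t(\beta)=\sum_Sf(e_t,S)(-1)^{|S|}\prod_{\tau\notin S}e^{\beta'x_\tau}.
\end{equation}
Write $\Gamma_T(\beta)=\Gamma^0(\beta)+e^{\beta'x_T}\Gamma^1(\beta)$, where $\Gamma^0$ and $\Gamma^1$ are free of $x_T$. For $\beta\ne0$, products over different sets are linearly independent functions of the covariates. By \eqref{eq:coef}, $f(e_T,S_1)\ne0$, and $T\notin S_1$. So $\Gamma^1(\beta)$ is not identically zero.

Suppose that $r>0$. As a function of $x_T$, expression \eqref{eq:firstorder} is a combination of exponentials with exponents $0$, $\beta$, $\beta_0-\beta$ and $\beta_0$. The last differs from the other three, because $\beta_0\ne0$, $\beta\ne\beta_0$ and $\beta\ne0$. Its coefficient is $\Gamma^1(\beta)$, so $\bar\gamma$ is not identically zero.

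Suppose that $r=0$. The moment function is valid at every true parameter, so $\sum_t\Gamma_t(\beta)=0$ for all $\beta\ne0$. The directional derivative of \eqref{eq:firstorder} is therefore $-\sum_t(\omega_\beta'x_t)\Gamma_t(\beta_0)$. As a function of $x_T$, it is a combination of the linearly independent functions $1$, $e^{\beta_0'x_T}$, $\omega_\beta'x_T$ and $(\omega_\beta'x_T)e^{\beta_0'x_T}$. The coefficient of the last is $-\Gamma^1(\beta_0)$, and again $\bar\gamma$ is not identically zero.

\emph{Step 4: the case $\omega_\beta=0$.} Take $X_t(y_{t-1})=x_t-\rho_0y_{t-1}\beta_0/\|\beta_0\|^2$. Then $c_t^0=e^{\beta_0'x_t}$ after every history, and $c_t=\kappa^{y_{t-1}}c_t^0$ with $\kappa=e^{r\omega_\rho}$. Hence
\[
\gamma(\theta)\prod_t(1+Ac_t^0)=\sum_{y,S}f(y,S)(-1)^{|S|}A^{|y|}\,\kappa^{\sum_ty_{t-1}(\one\{t\notin S\}-y_t)}\prod_{t\notin S}c_t^0 .
\]
Consider the coefficient of $\prod_{t\notin S_2}c_t^0$. By \eqref{eq:coef}, only the paths $e_1+e_T$ and $e_2+e_T$ contribute, with opposite signs. Since $2\notin S_2$, $3\in S_2$ and $T\ge5$, their exponents of $\kappa$ are $1$ and $0$. The coefficient is thus $\pm A^2(\kappa-1)$. It is nonzero for $r>0$, and its derivative in $r$ is nonzero at $r=0$. So $\bar\gamma$ is not identically zero, which completes the proof.
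\end{proof}

\end{document}
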